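# HYBRID PROJECTION ALGORITHMS OF HALPERN TYPE BEYOND MONOTONICITY AND RELATIVE NONEXPANSIVENESS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klin-eam, Suantai and Takahashi proved that two hybrid algorithms of Halpern type converge strongly to the nearest common element of the zero set of a maximal monotone operator and the fixed point set of a relatively nonexpansive mapping. We prove a theorem for the same algorithms which contains theirs and allows a nonmonotone operator, an expansive mapping and a nonconvex solution set. In a uniformly smooth space which is uniformly convex of power type, it gives convergence to the nearest solution, with a rate, provided that relative nonexpansiveness fails only by a term of higher order, a matching error bound holds, the initial point is close to a solution, and the Halpern weights do not decrease too fast. For a defect of second order and a linear error bound in $\ell^2$, our condition on the weights is necessary and sufficient for local convergence on the whole class of problems. Under a linear error bound, the order two cannot be lowered.

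*Mathematics Subject Classification*: 47J25, 47H09, 47H05, 49J53.

*Key words and phrases*: Generalized projection, hybrid method, Halpern iteration, nonmonotone operator, nonconvex best approximation.

## 1. Introduction

Let $E$ be a uniformly convex and smooth real Banach space with duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Given an operator $A\subset E\times E^*$, a mapping $T:C\to C$ with fixed point set $F(T)$, and $x_0\in C$, we look for the *nearest solution*, that is, the minimizer of $\phi(\cdot,x_0)$ on
$$\Omega=F(T)\cap A^{-1}0 .$$

Hybrid methods approach this point by projecting $x_0$ onto intersections of half-spaces. They go back to Haugazeau [7]. They were developed by Solodov and Svaiter [26] and Nakajo and Takahashi [19] in Hilbert spaces, and by Kamimura and Takahashi [9] and Matsushita and Takahashi [18] in Banach spaces. The shrinking variant is due to Takahashi, Takeuchi and Kubota [27]. Martinez-Yanes and Xu [17] and Qin and Su [23] inserted a step of Halpern type, and Inoue, Takahashi and Zembayashi [8] composed $T$ with a resolvent $J_r$ of $A$.

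Klin-eam, Suantai and Takahashi [12] combined these constructions. For $\alpha_n\in[0,1]$ and $r_n>0$, let
$$
\begin{cases}
u_n=J^{-1}\big(\alpha_nJx_0+(1-\alpha_n)JTJ_{r_n}x_n\big),\\
H_n=\{z\in C:\phi(z,u_n)\le\phi(z,x_n)+\alpha_n(\|x_0\|^2+2\langle z,Jx_n-Jx_0\rangle)\},\\
Q_n=\{z\in C:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\}.
\end{cases}\tag{1.1}
$$
With $\Pi$ denoting the generalized projection, the *normal hybrid method* is
$$x_{n+1}=\Pi_{H_n\cap Q_n}x_0,\tag{1.2}$$
and the *shrinking projection method* is
$$C_0=C,\qquad C_{n+1}=C_n\cap H_n,\qquad x_{n+1}=\Pi_{C_{n+1}}x_0.\tag{1.3}$$

**Theorem 1.1** (Klin-eam, Suantai and Takahashi [12, Theorems 3.1 and 4.1]). *Suppose that $E$ is uniformly convex and uniformly smooth, $A$ is maximal monotone with $\operatorname{dom}A\subset C$, $T$ is relatively nonexpansive and $\Omega\ne\emptyset$. If $\inf_n r_n>0$ and $\alpha_n\to0$, then both (1.2) and (1.3) converge strongly to $\Pi_\Omega x_0$.*

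Theorems of this kind are known in more general spaces and for Bregman distances [3, 11, 24]. Kim and Xu [10] and Marino and Xu [16] treated wider classes of mappings by enlarging the half-spaces, using constants of the mapping. In all these results every half-space contains the whole solution set, and that set is convex.

There is also a local theory without convexity. It covers the proximal point algorithm (Pennanen [21]), alternating projections (Lewis, Luke and Malick [14]) and half-space methods (Pang [20]). Closest to our hypotheses is the work of Luke, Thao and Tam [15], who combine approximate nonexpansiveness with an error bound. These results give convergence to some solution, which need not be the nearest one. For the relation between the two in the case of alternating projections, see [4].

Our aim is to show that (1.2) and (1.3), without any change, find the nearest solution in such nonconvex situations. The reason is the Halpern term. It is dispensable in Theorem 1.1, where $\alpha_n=0$ is allowed, but it relaxes the inequality defining $H_n$ by an amount of order $\alpha_n$. This slack can absorb a failure of relative nonexpansiveness if the iterates approach the solution at least as fast as the slack disappears. A slowly vanishing anchor plays a related role in iteratively regularized methods for smooth equations; see Scherzer [25].

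Theorems 3.1 and 4.1 make this precise and contain Theorem 1.1. Their main consequence, Theorem 3.3, is local. It concerns uniformly smooth, $q$-uniformly convex spaces and data satisfying, near a solution and for some $k\ge2$,
$$\phi(u,TJ_{r_n}x)\le\phi(u,x)+\kappa\,\phi(u,x)^k\quad(u\in\Omega),\qquad \operatorname{dist}(x,\Omega)^k\le\mu\|x-TJ_{r_n}x\|^q .$$
The condition on the weights does not involve $\kappa$ or $\mu$:

**(W$_k$)** $\ \liminf_n\alpha_n=0$, and there is $K\ge1$ such that
$$\alpha_n^{1-1/k}\,\big(1+\#\{j<n:\alpha_j\le K\alpha_n\}\big)\ge 1/K\qquad\text{for all }n\ge0. \tag{1.4}$$

For example, $\alpha_n=(n+1)^{-s}$ satisfies (W$_k$) exactly when $0<s\le k/(k-1)$. In Section 5 we prove that, for $k=q=2$, condition (W$_2$) is necessary for the theorem to hold for all data in $\ell^2$. In particular, the algorithms without the Halpern term can fail on this class. Section 6 gives applications to nonmonotone inclusions in Hilbert spaces and to nonlinear equations in $L^p$, $1<p\le2$.

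## 2. Preliminaries

The space $E$ is always uniformly convex and smooth, so $J:E\to E^*$ is a bijection. If $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets. The definition of $\phi$ gives
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2,\tag{2.1}$$
$$\phi(z,y)=\phi(z,x)+\phi(x,y)+2\langle z-x,Jx-Jy\rangle .\tag{2.2}$$
Taking $z=y$ in (2.2), we get
$$\phi(x,y)+\phi(y,x)\le2\|x-y\|\,\|Jx-Jy\|.\tag{2.3}$$

**Lemma 2.1** (Kamimura and Takahashi [9]). *If $\phi(z_n,y_n)\to0$ and one of the two sequences is bounded, then $\|z_n-y_n\|\to0$.*

Consequently, for each nonempty bounded set $B$ there is a nondecreasing $g:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that
$$g(\|z-y\|)\le\phi(z,y)\qquad(z\in B,\ y\in E).$$
We call such a function a *gauge* for $B$.

**Lemma 2.2** (Alber [1]; see also [9]). *Let $Z\subset E$ be nonempty, closed and convex, and let $x\in E$. Then $\phi(\cdot,x)$ has a unique minimizer $\Pi_Zx$ on $Z$. It is the only $y\in Z$ with $\langle y-z,Jx-Jy\rangle\ge0$ for all $z\in Z$.*

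For $q\ge2$, the space $E$ is *$q$-uniformly convex* if its modulus of convexity is bounded below by a positive multiple of $\varepsilon^q$. Hilbert spaces have this property with $q=2$, and $L^p$, $1<p<\infty$, has it with $q=\max\{2,p\}$.

**Lemma 2.3** (Xu and Roach [28]). *If $E$ is $q$-uniformly convex, there is $c>0$ such that $\phi(x,y)\ge c(\|x\|+\|y\|)^{2-q}\|x-y\|^q$ whenever $x\ne y$.*

A mapping $T:C\to C$ is *relatively nonexpansive* if $F(T)\ne\emptyset$, if $\phi(u,Tx)\le\phi(u,x)$ for $u\in F(T)$ and $x\in C$, and if $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ imply $y\in F(T)$.

Let $A\subset E\times E^*$ be any operator with $\operatorname{dom}A\subset C$. By a *resolvent* of $A$ with parameter $r>0$ we mean a mapping $J_r:C\to C$ such that $Jx-JJ_rx\in rAJ_rx$ for all $x\in C$.

**Lemma 2.4** (see [13, 18]). *If $A$ is maximal monotone, then $J_r$ exists and is unique, $A^{-1}0$ is closed and convex, and*
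$$\phi(u,J_rx)+\phi(J_rx,x)\le\phi(u,x)\qquad(u\in A^{-1}0,\ x\in C).$$
*If $T$ is relatively nonexpansive, then $F(T)$ is closed and convex.*

Let $k>1$ and $\bar x\in\Omega$. We say that mappings $S_n:C\to C$ have a *defect of order $k$ at $\bar x$* if there are $\kappa>0$ and a neighborhood $U$ of $\bar x$ such that
$$\phi(u,S_nx)\le\phi(u,x)+\kappa\,\phi(u,x)^k\qquad(n\ge0,\ u\in\Omega\cap U,\ x\in C\cap U).\tag{2.4}$$
A single mapping is regarded as a constant sequence. Taking $u=\bar x$ and using (2.3) and Lemma 2.1, we see that $S_nx\to\bar x$ as $x\to\bar x$, uniformly in $n$.

**Lemma 2.5.** *If $T$ and $\{J_{r_n}\}$ have a defect of order $k$ at $\bar x$, then so does $\{TJ_{r_n}\}$.*

*Proof.* Take common $\kappa$ and $U$. For $x$ and $u$ near $\bar x$ we have $J_{r_n}x\in U$ and $\phi(u,x)\le1$, so $\phi(u,J_{r_n}x)\le(1+\kappa)\phi(u,x)$. Hence (2.4) holds for $TJ_{r_n}$ with the constant $\kappa+\kappa(1+\kappa)^k$. ∎

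From now on, $S_n=TJ_{r_n}$ and $v_n=S_nx_n$. The sets $H_n$ and $Q_n$ are closed and convex, since their defining inequalities are affine in $z$. By (2.2),
$$Q_n=\{z\in C:\phi(z,x_n)\le\phi(z,x_0)-\phi(x_n,x_0)\}.\tag{2.5}$$
In both methods, $x_n\in H_n$ implies $x_{n+1}=x_n$. The next lemma isolates the effect of the Halpern term.

**Lemma 2.6.** *We have $H_n=\{z\in C:\phi(z,v_n)\le\phi(z,x_n)+\sigma_n\}$, where $\sigma_n=\infty$ if $\alpha_n=1$, and otherwise*
$$\alpha_n\big(\|x_n\|^2+(\|x_0\|-\|v_n\|)^2\big)\le\sigma_n\le\frac{\alpha_n}{1-\alpha_n}\big(\|x_n\|^2+\phi(v_n,x_0)\big).$$
*In a Hilbert space, $\sigma_n=\frac{\alpha_n}{1-\alpha_n}\|x_n\|^2+\alpha_n\|v_n-x_0\|^2$ for $\alpha_n<1$.*

*Proof.* Put $\gamma=\alpha_n\|x_0\|^2+(1-\alpha_n)\|v_n\|^2-\|u_n\|^2$. Then
$$\phi(z,u_n)=\alpha_n\phi(z,x_0)+(1-\alpha_n)\phi(z,v_n)-\gamma. \tag{2.6}$$
The right side of the inequality defining $H_n$ equals
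$$\alpha_n\phi(z,x_0)+(1-\alpha_n)\phi(z,x_n)+\alpha_n\|x_n\|^2.$$
Thus $H_n=C$ if $\alpha_n=1$, and otherwise the description holds with $\sigma_n=(\alpha_n\|x_n\|^2+\gamma)/(1-\alpha_n)$.

Taking $z=v_n$ in (2.6) gives $\gamma\le\alpha_n\phi(v_n,x_0)$. From $\|u_n\|\le\alpha_n\|x_0\|+(1-\alpha_n)\|v_n\|$ we get $\gamma\ge\alpha_n(1-\alpha_n)(\|x_0\|-\|v_n\|)^2$. In a Hilbert space, $\gamma=\alpha_n(1-\alpha_n)\|v_n-x_0\|^2$. ∎

## 3. Convergence Theorems for the Normal Hybrid Method

In this section we prove the general theorem for (1.2), and then derive from it both Theorem 1.1 and the local theorem. For $x_0\in C$ and $\Omega\neq\emptyset$, put
$$D=\inf_{u\in\Omega}\phi(u,x_0),\qquad\Delta(x)=D-\phi(x,x_0),\qquad B=\{x\in C:\Delta(x)\ge0\}.$$
The set $B$ is bounded. Fix a gauge $g$ for $B$, and numbers $m\ge0$ and $M>0$ such that
$$m\le\|x\|^2+(\|x_0\|-\|S_nx\|)^2,\qquad\|x\|^2+\phi(S_nx,x_0)\le M\qquad(x\in B,\ n\ge0).\tag{3.1}$$
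Such an $M$ exists under hypothesis (i) below, by (2.1).

**Theorem 3.1.** *Let $E$ be a uniformly convex and smooth Banach space and let $C\subset E$ be nonempty, closed and convex. Let $A\subset E\times E^*$ be an operator with $\operatorname{dom}A\subset C$ and resolvents $J_{r_n}$, and let $T:C\to C$ be such that $\Omega$ is nonempty and closed. Let $x_0\in C$. Suppose that there are nondecreasing functions $\psi:[0,\infty)\to[0,\infty)$, with $\psi(0)=0$, and $\rho:(0,D]\to(0,\infty)$ such that, for all $n$:*

(i) *$\phi(u,S_nx)\le\phi(u,x)+\psi(\phi(u,x))$ for all $x\in B$ and all $u\in\Omega$ with $\phi(u,x_0)\le2D$;*

(ii) *$g(\frac12\|x-S_nx\|)\ge\rho(\Delta(x))$ for all $x\in B$ with $\Delta(x)>0$;*

(iii) *every $t\in(0,D]$ with $\psi(2t)>m\alpha_n$ satisfies*
$$N_n(t):=\#\{j<n:2M\alpha_j\le(1-\alpha_j)\rho(t)\}>2\int_t^D\frac{ds}{\rho(s)} .\tag{3.2}$$

*If $\liminf_n\alpha_n=0$, then $\phi(\cdot,x_0)$ has a unique minimizer $w$ on $\Omega$, and the sequence (1.2) is well defined and converges strongly to $w$. Moreover, $\phi(w,x_n)\le D$, and $\phi(w,x_n)<t$ whenever $t\in(0,D]$ satisfies (3.2).*

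*Proof.* Write $\Delta_n=\Delta(x_n)$ and $\Omega_\varepsilon=\{u\in\Omega:\phi(u,x_0)\le D+\varepsilon\}$. The sets $H_n$ need not contain $\Omega$, so we keep track only of the nearly optimal solutions. Consider the statement

(I$_n$) *$x_0,\dots,x_n$ are defined, and $\Omega_\varepsilon\subset Q_n$ for all sufficiently small $\varepsilon>0$.*

It holds for $n=0$, because $Q_0=C$. Assume (I$_j$) for all $j\le n$. By (2.5), for small $\varepsilon$,
$$\phi(u,x_j)\le\Delta_j+\varepsilon\qquad(u\in\Omega_\varepsilon,\ j\le n).\tag{3.3}$$
Hence $\Delta_j\ge0$, that is, $x_j\in B$.

We first estimate the progress made before step $n$. For $j<n$ we have $x_{j+1}\in H_j\cap Q_j$, so (2.5) and Lemma 2.6 give
$$\phi(x_{j+1},x_j)\le\Delta_j-\Delta_{j+1},\qquad\phi(x_{j+1},v_j)\le\Delta_j-\Delta_{j+1}+\sigma_j .$$
In particular, $D=\Delta_0\ge\dots\ge\Delta_n$. One of the points $x_j,v_j$ is at distance at least $\frac12\|x_j-v_j\|$ from $x_{j+1}$. Therefore, if $\Delta_j>0$, (ii) yields
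$$\rho(\Delta_j)\le\Delta_j-\Delta_{j+1}+\sigma_j .$$
Let $0<t\le\Delta_n$. If $j$ is counted by $N_n(t)$, then $\sigma_j\le\rho(t)/2\le\rho(\Delta_j)/2$ by Lemma 2.6 and (3.1). Thus
$$\int_{\Delta_{j+1}}^{\Delta_j}\frac{ds}{\rho(s)}\ge\frac{\Delta_j-\Delta_{j+1}}{\rho(\Delta_j)}\ge\frac12 .$$
Summing over these $j$, we obtain
$$N_n(t)\le2\int_t^D\frac{ds}{\rho(s)}\qquad(0<t\le\Delta_n).\tag{3.4}$$

Suppose that $\Delta_n>0$. By (3.4), inequality (3.2) fails at $t=\Delta_n$. So (iii) gives $\psi(2\Delta_n)\le m\alpha_n\le\sigma_n$. For small $\varepsilon\le\Delta_n$ and $u\in\Omega_\varepsilon$, it follows from (i) and (3.3) that
$$\phi(u,v_n)\le\phi(u,x_n)+\psi(2\Delta_n)\le\phi(u,x_n)+\sigma_n .$$
Hence $\emptyset\ne\Omega_\varepsilon\subset H_n\cap Q_n$, and $x_{n+1}$ is defined. Lemma 2.2 gives $H_n\cap Q_n\subset Q_{n+1}$, which proves (I$_{n+1}$).

Suppose that $\Delta_n=0$. By (3.3) and Lemma 2.1, every minimizing sequence for $\phi(\cdot,x_0)$ on $\Omega$ converges to $x_n$. Since $\Omega$ is closed, $w=x_n$ is the unique minimizer. By (i), $S_jw=w$ for all $j$. So $x_j=w$ for all $j\ge n$.

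If the second case never occurs, then (I$_n$) holds for all $n$. Since $\liminf\alpha_n=0$, we have $N_n(t)\to\infty$ for each $t\in(0,D]$. Thus (3.4) forces $\Delta_n\to0$. For a minimizing sequence $\{w_i\}\subset\Omega$, (3.3) gives $\limsup_i\phi(w_i,x_n)\le\Delta_n$ for every $n$. Using a gauge for the bounded set $\{w_i\}$, we conclude that $\{w_i\}$ is a Cauchy sequence. Its limit is a minimizer. Every minimizer $w$ satisfies $\phi(w,x_n)\le\Delta_n$ by (3.3). So $x_n\to w$, and $w$ is unique.

In either case $\phi(w,x_n)\le\Delta_n\le D$ for all $n$, and the last assertion follows from (3.4). ∎

The case $\psi=0$ gives Theorem 1.1 for (1.2), with no error bound and no restriction on $x_0$.

**Corollary 3.2** (cf. [12, Theorem 3.1]). *Under the hypotheses of Theorem 1.1, with $\alpha_n\to0$ weakened to $\liminf_n\alpha_n=0$, the sequence (1.2) converges strongly to $\Pi_\Omega x_0$ for every $x_0\in C$.*

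*Proof.* By Lemma 2.4, $\Omega$ is closed and convex and (i) holds with $\psi=0$. Then (iii) is vacuous. Condition (ii) holds for the nondecreasing function
$$\rho(t)=\inf\{g(\tfrac12\|x-S_nx\|):n\ge0,\ x\in B,\ \Delta(x)\ge t\},$$
provided that $\rho(t)>0$ for $0<t\le D$. We verify this by the argument of [8, 12].

If $\rho(t)=0$, there are $z_i\in B$ and $s_i\ge\inf_n r_n$ such that $\Delta(z_i)\ge t$ and $z_i-Ty_i\to0$, where $y_i=J_{s_i}z_i$. For $u\in\Omega$, Lemma 2.4 and the uniform continuity of $J$ on bounded sets give
$$\phi(y_i,z_i)\le\phi(u,z_i)-\phi(u,Ty_i)\to0 .$$
Hence $y_i-z_i\to0$ and $y_i-Ty_i\to0$, and the elements $(Jz_i-Jy_i)/s_i$ of $Ay_i$ tend to $0$ in norm. A weak cluster point $z$ of $\{z_i\}$ therefore lies in $F(T)$ and, by maximal monotonicity, in $A^{-1}0$. Weak lower semicontinuity gives $\phi(z,x_0)\le D-t$, a contradiction. ∎

We now turn to data with a nonzero defect. By Lemma 2.5, the defect can be checked for $T$ and for the resolvents separately.

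**Theorem 3.3.** *Let $E$ be uniformly smooth and $q$-uniformly convex, and let $C\subset E$ be nonempty, closed and convex. Let $A$ be an operator with $\operatorname{dom}A\subset C$ and resolvents $J_{r_n}$, and let $T:C\to C$ be such that $\Omega$ is closed. Let $\bar x\in\Omega$ and $k\ge2$. Suppose that $\{TJ_{r_n}\}$ has a defect of order $k$ at $\bar x$ and that, for some $\mu>0$ and some neighborhood $U$ of $\bar x$,*
$$\operatorname{dist}(x,\Omega)^k\le\mu\|x-TJ_{r_n}x\|^q\qquad(n\ge0,\ x\in C\cap U).\tag{3.5}$$
*Let $\{\alpha_n\}\subset[0,1]$ satisfy* (W$_k$). *Then, for every $x_0\in C$ sufficiently close to $\bar x$, the function $\phi(\cdot,x_0)$ has a unique minimizer $w$ on $\Omega$, the sequence (1.2) is well defined and converges strongly to $w$, and*
$$\phi(w,x_n)=O(\alpha_n^{1/k}).$$
*In particular, $\alpha_n=(n+1)^{-k/(k-1)}$ gives $\phi(w,x_n)=O(n^{-1/(k-1)})$.*

*Proof.* All assertions below are made for $x_0$ sufficiently close to $\bar x$. The positive constants $c_1,c_2,c_3$ do not depend on $x_0$ or $n$. If $x_0\in\Omega$, the sequence is constant by (2.4). So let $D>0$, and put $b=\|x_0\|$.

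We have $D\le\phi(\bar x,x_0)\to0$ as $x_0\to\bar x$. Also $D\le b^2$: this is clear if $\bar x\ne0$, and otherwise $\phi(\bar x,x_0)=b^2$. By Lemma 2.1 and (2.4), the sets $\{x\in C:\phi(x,x_0)\le2D\}$ and $\bigcup_nS_n(B)$ shrink to $\bar x$ as $x_0\to\bar x$. Hence (i) holds with $\psi(t)=\kappa t^k$.

Next, (3.1) holds with $m=b^2/16$ and $M=29b^2$. If $\bar x\ne0$, this is because $b^2$ and both expressions in (3.1) tend to $\|\bar x\|^2$, uniformly in $x\in B$ and $n$. If $\bar x=0$, then for $x\in B$ we have $\|x\|\le2b$ by (2.1), and $\|S_nx\|\le2\|x\|$ by (2.4) with $u=0$. This gives the upper bound. The lower bound follows because either $\|x\|\ge b/4$ or $\|S_nx\|\le b/2$.

To verify (ii), put
$$\Lambda=\sup\{2\|Ju-Jx_0\|:x\in B,\ u\in\Omega,\ \|u-x\|\le\|\bar x-x\|\}.$$
By continuity of $J$, $\Lambda\to0$ as $x_0\to\bar x$. Moreover $\Lambda\le10b$: this is clear if $\bar x\ne0$, and otherwise $\|u\|\le2\|x\|\le4b$. For $x$ and $u$ as in the supremum, (2.2) gives
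$$\Delta(x)\le\phi(u,x_0)-\phi(x,x_0)\le2\langle u-x,Ju-Jx_0\rangle\le\Lambda\|u-x\| .$$
Thus $\Delta(x)\le\Lambda\operatorname{dist}(x,\Omega)$ on $B$, and in particular $\Lambda>0$. Let $R=\|\bar x\|+1$. By Lemma 2.3, $g(s)=cs^q(2R+s)^{2-q}$ is a gauge for $B$. Since $\frac12\|x-S_nx\|\le R$ on $B$, (3.5) yields (ii) with
$$\rho(t)=c_1(t/\Lambda)^k .$$

Finally, define $t_n$ by $\psi(2t_n)=m\alpha_n$. Then $t_n=c_2(b^2\alpha_n)^{1/k}$, which is positive by (1.4). We prove (3.2) whenever $t_n\le t\le D$. In that case
$$\alpha_n\le c_2^{-k}D^k/b^2\le c_2^{-k}D^{k-1}.$$
Since $D$ is small, we have $K\alpha_n\le\frac12$ and $\alpha_n^{1-1/k}\le1/(2K)$. Since $\Lambda$ is small, we also have
$$\rho(t)\ge c_1c_2^k\Lambda^{-k}b^2\alpha_n\ge4MK\alpha_n .$$
Therefore $N_n(t)$ counts every $j<n$ with $\alpha_j\le K\alpha_n$. By (1.4),
$$N_n(t)\ge K^{-1}\alpha_n^{-(1-1/k)}-1\ge(2K)^{-1}\alpha_n^{-(1-1/k)} .$$
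On the other hand, $b\ge\Lambda/10$ gives
$$2\int_t^D\frac{ds}{\rho(s)}\le\frac{2\Lambda^kt_n^{1-k}}{c_1(k-1)}\le c_3\Lambda^{k-2+2/k}\,\alpha_n^{-(1-1/k)} .$$
For $x_0$ close to $\bar x$ we have $c_3\Lambda^{k-2+2/k}<1/(2K)$, and (3.2) follows.

Thus (iii) holds. Theorem 3.1 gives the convergence and the bound $\phi(w,x_n)\le\min\{t_n,D\}$. ∎

Only the values of $TJ_{r_n}$ on $B$ were used. So in Theorem 3.3 it is enough that these mappings be defined on a common neighborhood of $\bar x$ in $C$.

## 4. Convergence Theorems for the Shrinking Projection Method

The method (1.3) keeps all its half-spaces, so a solution which has been cut off is never recovered. Nevertheless, the same hypotheses suffice.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, all its conclusions hold for the sequence (1.3).*

*Proof.* Since $x_n=\Pi_{C_n}x_0$, Lemma 2.2 gives $C_n\subset Q_n$. Hence $x_{n+1}\in H_n\cap Q_n$ whenever $x_{n+1}$ is defined.

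Replace (I$_n$) by the stronger statement that $x_0,\dots,x_n$ are defined and $\Omega_\varepsilon\subset C_n$ for all small $\varepsilon>0$. Then (3.3) and (3.4) follow as before. If $\Delta_n>0$, we again obtain $\Omega_\varepsilon\subset H_n$ for small $\varepsilon$. So $\Omega_\varepsilon\subset C_n\cap H_n=C_{n+1}$, which is the induction step. The case $\Delta_n=0$ and the passage to the limit are unchanged. ∎

**Corollary 4.2.** *Corollary 3.2 and Theorem 3.3 remain true with (1.3) in place of (1.2).*

*Proof.* Their proofs verify the hypotheses of Theorem 3.1, which do not depend on the method. ∎

## 5. Sharpness of the Conditions

In this section $C=E$ is a Hilbert space and $A=0$. Thus $J_r=I$ and $\Omega=F(T)$. We first show that (W$_2$) is the exact condition on the weights when $k=q=2$.

**Theorem 5.1.** *Fix one of the methods (1.2) and (1.3), and suppose that $\{\alpha_n\}\subset[0,1]$ does not satisfy* (W$_2$). *Then there are $T:\ell^2\to\ell^2$ and $w\in\Omega=F(T)$ with the following properties. The set $\Omega$ is closed and convex, and*
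$$\|Tx-u\|^2\le\|x-u\|^2+2\|x-u\|^4,\qquad\operatorname{dist}(x,\Omega)\le8\|x-Tx\|\tag{5.1}$$
*for all $x\in\ell^2$ and $u\in\Omega$. There are initial points arbitrarily close to $w$, with nearest solution $w$, for which the method is not well defined or does not converge to $w$.*

*Proof.* Fix $w$ with $\|w\|=2$. If (1.4) holds with $k=2$ for some $K$, then all $\alpha_n$ are positive and $\liminf\alpha_n>0$. So $\alpha=\inf\alpha_n>0$. Take $T\equiv w$ and $0<\|x_0-w\|^2\le\alpha$. Lemma 2.6 gives $x_n=x_0$ for all $n$.

From now on, assume that (1.4) with $k=2$ fails for every $K$. We construct $T$ along finitely many iterates of one initial point, and combine different initial points at the end.

*Step 1: the setting.* Let $f,h,e_0,e_1,\dots$ be orthonormal and orthogonal to $w$. Let $\Omega-w$ be the closed convex cone generated by $h,e_0,e_1,\dots$. Fix $0<d\le1$ and put
$$x_0=w-df,\qquad L=400/d^2.$$
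The point of $\Omega$ nearest to $x_0$ is $w$. There are $n$ and $\eta>0$ such that
$$50\alpha_n\le\eta^2,\qquad\eta\,\big(1+\#\{j<n:\alpha_j\le L^2\eta^2\}\big)\le1/L .\tag{5.2}$$
Indeed, choose $n$ violating (1.4) for $K=50L^2$. Take $\eta^2=50\alpha_n$ if $\alpha_n>0$, and $\eta=1/(L(n+1))$ otherwise. Note that $\sqrt\eta\le d/20$. Put $\theta=4\sqrt\eta/d\le1/5$.

Let $X-x_0$ be the convex cone generated by $f,h,e_0,e_1,\dots$. Write $x\in X$ as
$$x=w-tf+sh+\sum_i\lambda_ie_i,\qquad t\le d,\quad s\ge0,\quad\lambda_i\ge0 .$$
If $t>0$, then $\operatorname{dist}(x,\Omega)=t$. For a proposed value $v=Tx$, put
$$V(z)=\|z-v\|^2-\|z-x\|^2=\|v-x\|^2-2\langle z-x,v-x\rangle .$$
When $x=x_j$, we have $H_j=\{V\le\sigma_j\}$.

The optimality conditions for projection onto a polyhedron show, by induction, that $x_j-x_0$ is a nonnegative combination of the vectors $v_i-x_i$, $i<j$. We shall always choose these vectors in $X-x_0$, so the iterates lie in $X$. Up to time $n$ we shall also have $\|x_j-x_0\|\le d$ and $\|v_j-x_0\|\le5$. Then $4\le\|x_j\|^2\le8$, and Lemma 2.6 gives
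$$\frac{4\alpha_j}{1-\alpha_j}\le\sigma_j\le\frac{33\alpha_j}{1-\alpha_j}.\tag{5.3}$$
In particular, $\sigma_n<\eta^2$.

Call step $j$ *idle* if $\|v_j-x_j\|^2\le\sigma_j$. An idle step leaves the iterate unchanged, and any other step strictly increases its distance from $x_0$. A point which has been left is therefore never visited again. So we may choose $Tx$ when $x$ is first reached.

*Step 2: a slow orbit.* At a point $x$ first reached at time $j$, take
$$Tx=x+\tfrac t2(f+\theta h+e_j).\tag{5.4}$$
Along the resulting orbit $s=\theta(d-t)$, and the $e_j$-coordinate of $x$ is zero. For $u\in\Omega$ it follows that
$$V(u)\le\tfrac34t^2-t^2+t\theta^2d .$$
Thus, if $t\ge4\theta^2d$, then $V\le0$ on $\Omega$ and (5.1) holds at $x$.

Let $t_j$ be the value of $t$ at $x_j$. We show by induction that $t_j\ge4\theta^2d=64\eta/d$ for $j\le n$. This is true for $t_0=d$. As long as it holds at all earlier indices, $x_j$ is defined and $w\in Q_j$. Hence
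$$(d-t_j)^2\le\|x_j-x_0\|^2\le\langle w-x_0,x_j-x_0\rangle=d(d-t_j).$$
So $\delta_j=1-\|x_j-x_0\|^2/d^2$ satisfies $t_j/d\le\delta_j\le2t_j/d$.

Assume the claim up to an index $j<n$, and let $e$ be the vector $e_i$ used in (5.4) at the point $x_j$. The point $x_j+\frac34t_je$ satisfies $V\le0$. Also, $e$ is orthogonal to $x_j-x_0$ and to the normals of the half-spaces created at earlier points. In either method, $x_j+\frac34t_je$ therefore belongs to the set onto which $x_0$ is projected next. This gives
$$\delta_{j+1}\ge\delta_j-\tfrac9{16}\delta_j^2,\qquad\text{and so}\qquad1/\delta_{j+1}\le1/\delta_j+2 .$$
If step $j$ is not idle, then $\alpha_j<t_j^2\le\delta_j^2$ by (5.3). If in addition $\alpha_j>L^2\eta^2$, then $1/\delta_{j+1}\le1/(L\eta)+2$. The same estimates apply to all earlier steps, and $1/\delta_0=1\le1/(L\eta)$. Hence, by (5.2),
$$\frac1{\delta_{j+1}}\le\frac1{L\eta}+2+2\,\#\{i<n:\alpha_i\le L^2\eta^2\}\le\frac3{L\eta}.$$
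Thus $t_{j+1}\ge dL\eta/6>64\eta/d$, which completes the induction.

Let $x^*$ be the point occupied at time $n$, let $t_*$ be its value of $t$, and let $j_*\le n$ be the time at which it is first reached. We keep (5.4) at the earlier points, and choose the value at $x^*$ anew.

*Step 3: a half-space which overshoots.* Let $Y$ be the set of $x\in X$ such that
$$\|x-x_0\|<d,\qquad t>4\eta,\qquad s<5\sqrt\eta,\qquad\max\{t,s/2\}>\sqrt\eta,\qquad t^2/32<t_*^2/17 .$$
It is relatively open in $X$. It contains $x^*$, because there $s=4\sqrt\eta\,(1-t_*/d)$, and $t_*\le\sqrt\eta$ implies $t_*\le d/20$.

For $x\in Y$, define
$$T^1x=x+\ell f+\eta^{3/2}h,\qquad\ell=t+\sqrt{t^2+2\eta^2-\eta^3-2\eta^{3/2}s}.$$
The radicand is positive, and $t\le\ell\le3t$. For $v=T^1x$ and $u\in\Omega$ with $h$-coordinate $s'$, we compute
$$V(u)=2\eta^2-2\eta^{3/2}s' .$$
If $s'\ge\sqrt\eta$, then $V(u)\le0$. Otherwise $\|x-u\|\ge\max\{t,s-s'\}>\sqrt\eta$, and so $V(u)\le2\|x-u\|^4$. Hence the value $T^1x$ satisfies (5.1).

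Suppose that $x_n\in Y$ and $Tx_n=T^1x_n$. For $\|z-x_0\|\le d$ we then have
$$V(z)\ge2\eta^2-2d\big(\sqrt{\ell^2+\eta^3}-\ell\big)\ge2\eta^2-\eta^3/\ell>\eta^2>\sigma_n .$$
So $H_n$ misses the closed ball of radius $d$ about $x_0$. Either the method breaks down, or $\|x_j-x_0\|\ge\|x_{n+1}-x_0\|>d$ for all $j>n$. In neither case does it converge to $w$.

*Step 4: arranging that $T^1$ is used at time $n$.* The steps $i$ with $j_*\le i<n$ were idle for the value (5.4), for which $\|v-x^*\|^2\ge t_*^2/2$. By (5.3), at these steps $\sigma_i\ge2t_*^2/33>t_*^2/17$, whichever point of $Y$ and value of $T$ are used.

Suppose that a point $x\in Y$ is first reached at a time $j\in[j_*,n]$, as is the case for $x^*$. If the value $T^1x$ makes all the steps $j,\dots,n-1$ idle, put $Tx=T^1x$. Then $x_n=x$, and Step 3 applies.

Otherwise, consider the values
$$v(\tau)=(1-\tau)\big(x+\tfrac t8(f+e_j)\big)+\tau T^1x,\qquad0\le\tau\le1 .$$
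For $v(0)$ we have $V\le0$ on $\Omega$. By convexity, every $v(\tau)$ satisfies the first inequality of (5.1). The second holds because $\langle v(\tau)-x,f\rangle\ge t/8$.

Let $P$ be the set of $\tau$ for which $v(\tau)$ does not make all the steps $j,\dots,n-1$ idle. This set is open in $[0,1]$ and contains $1$. It does not contain $0$, since $\|v(0)-x\|^2=t^2/32$. So $\tau_0=\inf P$ is less than $1$ and does not belong to $P$.

Put $Tx=v(\tau)$ with $\tau\in P$ close to $\tau_0$, and let $i\in[j,n)$ be the first step which is not idle. As $\tau\to\tau_0$, the excess $\|v(\tau)-x\|^2-\sigma_i$ tends to $0$, while $\langle v(\tau)-x,e_j\rangle=(1-\tau)t/8$ stays away from $0$. Thus $x+\lambda e_j\in H_i$ for some $\lambda>0$ which is as small as we wish. As in Step 2, this point belongs to the set onto which $x_0$ is projected next. By (2.5),
$$\|x_{i+1}-x\|^2\le\|x_{i+1}-x_0\|^2-\|x-x_0\|^2\le\lambda^2 .$$
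We can therefore ensure that the new point $x_{i+1}$ lies in $Y$. It is first reached at time $i+1\in(j,n]$, and we repeat the procedure there. After finitely many repetitions the first alternative occurs.

*Step 5: conclusion.* Carry out the construction for $d=1/\nu$, $\nu=1,2,\dots$, with the same $w,h,e_0,e_1,\dots$ and with mutually orthogonal vectors $f=f_\nu$. The points at which $T$ is prescribed in the $\nu$-th construction have a negative $f_\nu$-coordinate, and their other $f$-coordinates vanish. So the prescriptions do not conflict. At all remaining points let $T$ be the metric projection onto $\Omega$. Then $F(T)=\Omega$ and (5.1) holds everywhere. ∎

Theorem 5.1 concerns the whole class of data in Theorem 3.3, and a particular mapping may require less than (W$_2$). The next example shows that, under a linear error bound, no choice of weights compensates for a defect of order less than two.

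**Example 5.2.** Let $1<k<2$ and $\Omega=\{(a,b)\in\mathbb R^2:b\le|a|^k\}$. Put $T(0,b)=(0,0)$ for $b>0$. At every other point $x$, let $Tx$ be a point of $\Omega$ nearest to $x$. Then $F(T)=\Omega$, and for $\|x\|\le1$,
$$\operatorname{dist}(x,\Omega)\le\|x-Tx\|\le2\operatorname{dist}(x,\Omega).$$

For such an $x\notin\Omega$, write $Tx=(c,|c|^k)$ and $x-Tx=t\nu$, where $t>0$ and $\nu$ is the outer unit normal at $Tx$. The derivative of $|a|^k$ is Hölder continuous with exponent $k-1$ and constant at most $2k$. So, for $u=(a,b)\in\Omega$,
$$\langle u-Tx,\nu\rangle\le2|a-c|^k\le2(3\|x-u\|)^k .$$
Hence
$$\|Tx-u\|^2-\|x-u\|^2=2t\langle u-Tx,\nu\rangle-t^2\le4\cdot9^k\|x-u\|^{2k},$$
and $T$ has a defect of order $k$ at the origin.

For $x_0=(0,d)$ with $d>0$ and any weights, the iterates of both methods stay on the vertical axis. The points of $\Omega$ on this axis are at distance at least $d$ from $x_0$. However, $a^2+(d-|a|^k)^2<d^2$ for small $a\ne0$. So neither method converges to a nearest solution.

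## 6. Applications

We apply Theorem 3.3 and Corollary 4.2 with $k=q=2$. In a Hilbert space, the error bound for the composition follows from a regularity condition on $T$ and $A$ themselves.

**Theorem 6.1.** *Let $C$ be a nonempty closed convex subset of a Hilbert space. Let $A$ be an operator with $\operatorname{dom}A\subset C$ and resolvents $J_{r_n}$, where $r_n\ge a>0$. Let $T:C\to C$ be such that $\Omega$ is closed, and let $\bar x\in\Omega$. Suppose that $T$ has a defect of order $2$ at $\bar x$, and that $J_{r_n}x\to\bar x$ as $x\to\bar x$, uniformly in $n$. Suppose also that there are $\kappa,\mu\ge0$ such that*
$$\langle y-u,y^*\rangle\ge-\kappa\|y^*\|\,\|y-u\|^2,\tag{6.1}$$
$$\operatorname{dist}(y,\Omega)\le\mu(\|y-Ty\|+\|y^*\|)\tag{6.2}$$
*for all $(y,y^*)\in A$ and $u\in\Omega$ with $y$ and $u$ near $\bar x$. If* (W$_2$) *holds and $x_0\in C$ is sufficiently close to $\bar x$, then both (1.2) and (1.3) converge strongly to the unique point $w\in\Omega$ nearest to $x_0$, and $\|x_n-w\|=O(\alpha_n^{1/4})$.*

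*Proof.* Let $x\in C$ and $u\in\Omega$ be near $\bar x$. Put $y=J_{r_n}x$, $s=\|x-y\|$, $R=\|x-Ty\|$ and $d=\operatorname{dist}(x,\Omega)$. Applying (6.1) to $y^*=(x-y)/r_n$, we get
$$\|y-u\|^2\le\|x-u\|^2-s^2+2\kappa s\|y-u\|^2 .$$
We may assume that $4\kappa s\le1$. Then $\|y-u\|^2\le2\|x-u\|^2$, and the last term is at most $\frac12s^2+8\kappa^2\|x-u\|^4$. Using the hypothesis on $T$, we obtain a constant $\kappa'$ such that
$$\|Ty-u\|^2\le\|x-u\|^2-\tfrac12s^2+\kappa'\|x-u\|^4 .$$
In particular, $\{TJ_{r_n}\}$ has a defect of order $2$ at $\bar x$.

We also have $\|Ty-u\|^2\ge\|x-u\|^2-2R\|x-u\|$. Letting $\|x-u\|\to d$ gives $s^2\le4Rd+2\kappa'd^4$. By (6.2),
$$d\le s+\mu(s+R+s/a)\le\mu'(s+R),\qquad\mu'=1+\mu+\mu/a .$$
So $d^2\le2\mu'^2(4Rd+2\kappa'd^4+R^2)$. For small $d$ this implies $d^2\le4\mu'^2(4Rd+R^2)$. Considering the cases $R\le d$ and $R>d$, we conclude that $d\le20\mu'^2R$. This is (3.5). ∎

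Every monotone operator satisfies (6.1) with $\kappa=0$. The proximal normal cone of a uniformly prox-regular set satisfies it for some $\kappa$, and near the set the nearest point mapping is a resolvent of this cone for every $r$; see [22].

Our second application gives nonconvex examples outside Hilbert spaces.

**Theorem 6.2.** *Let $E=L^p$ with $1<p\le2$, and let $G:E\to\mathbb R^N$ be continuously differentiable, with $G'$ Lipschitz near $\bar x$. Suppose that $G(\bar x)=0$, that $G'(\bar x)$ is onto, and that $\bar x\ne0$ almost everywhere. Let $0<\tau<(p-1)/\|G'(\bar x)\|^2$, and take $C=E$, $A=0$ and*
$$Tx=J^{-1}\big(Jx-\tau G'(x)^*G(x)\big).$$
*If* (W$_2$) *holds and $x_0$ is sufficiently close to $\bar x$, then both (1.2) and (1.3) converge strongly to the unique minimizer $w$ of $\phi(\cdot,x_0)$ on $G^{-1}(0)$, and $\|x_n-w\|=O(\alpha_n^{1/4})$.*

*Proof.* The closed set $\Omega=\{x:G'(x)^*G(x)=0\}$ contains $G^{-1}(0)$. The two sets coincide near $\bar x$, because $G'(x)$ is onto there.

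In $L^p$ we have $\phi(x,y)\ge(p-1)\|x-y\|^2$; see [2]. Together with (2.3), this gives $\phi(x,y)\le\|Jx-Jy\|^2/(p-1)$. Hence $\phi(x,Tx)\le\tau|G(x)|^2$ near $\bar x$. Let $L$ be a local Lipschitz constant of $G'$. For $x$ and $u\in\Omega$ near $\bar x$, (2.2) and Taylor's formula yield
$$
\begin{aligned}
\phi(u,Tx)-\phi(u,x)&=\phi(x,Tx)-2\tau\langle G'(x)(x-u),G(x)\rangle\\
&\le-\tau|G(x)|^2+\tau L|G(x)|\,\|x-u\|^2\le\frac{\tau L^2}{4(p-1)^2}\,\phi(u,x)^2 .
\end{aligned}
$$
So $T$ has a defect of order $2$ at $\bar x$.

Let $p'\ge2$ be the conjugate exponent. The mapping $J^{-1}$ is the derivative of $\frac12\|\cdot\|_{p'}^2$, and this function is twice continuously differentiable away from the origin [5, Chapter V]. Put $\xi=J\bar x/\|\bar x\|$. Its second derivative at $J\bar x$ in a direction $h\ne0$ equals
$$(p'-1)\int|\xi|^{p'-2}h^2-(p'-2)\Big(\int|\xi|^{p'-2}\xi h\Big)^2\ge\int|\xi|^{p'-2}h^2>0,$$
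by the Cauchy–Schwarz inequality and because $\xi\neq0$ almost everywhere. Thus $(J^{-1})'(J\bar x)\,G'(\bar x)^*$ is injective on $\mathbb R^N$, and hence bounded below. Since
$$x-Tx=\tau\int_0^1(J^{-1})'\big(Jx-s\tau G'(x)^*G(x)\big)\,G'(x)^*G(x)\,ds,$$
there is $c>0$ with $\|x-Tx\|\ge c|G(x)|$ near $\bar x$. As $G'(\bar x)$ is onto, the Lyusternik–Graves theorem [6] gives $c'>0$ with $\operatorname{dist}(x,G^{-1}(0))\le c'|G(x)|$ near $\bar x$. So (3.5) holds.

Theorem 3.3 and Corollary 4.2 now apply. The minimizer $w$ on $\Omega$ tends to $\bar x$ as $x_0\to\bar x$, so it lies in $G^{-1}(0)$ and is the unique minimizer there. ∎

For instance, let $G(x)=\langle x,\xi_1\rangle-\langle x,\xi_2\rangle^2$, where $\xi_1,\xi_2\in E^*$ are linearly independent. Then $F(T)=G^{-1}(0)$ is not convex. By Lemma 2.4, $T$ is not relatively nonexpansive, so Theorem 1.1 does not apply.

## References

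1. Y. I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Marcel Dekker, New York, 1996, pp. 15–50.
2. K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.*, **115** (1994), 463–482.
3. H. H. Bauschke and P. L. Combettes, Construction of best Bregman approximations in reflexive Banach spaces, *Proc. Amer. Math. Soc.*, **131** (2003), 3757–3766.
4. S. Chen, Y. He and W. Huang, Retractions by alternating projections, arXiv:2605.17384, 2026.
5. R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.
6. A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.
7. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.
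8. G. Inoue, W. Takahashi and K. Zembayashi, Strong convergence theorems by hybrid methods for maximal monotone operators and relatively nonexpansive mappings in Banach spaces, *J. Convex Anal.*, **16** (2009), 791–806.
9. S. Kamimura and W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, *SIAM J. Optim.*, **13** (2002), 938–945.
10. T.-H. Kim and H.-K. Xu, Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups, *Nonlinear Anal.*, **64** (2006), 1140–1152.
11. Y. Kimura and W. Takahashi, On a hybrid method for a family of relatively nonexpansive mappings in a Banach space, *J. Math. Anal. Appl.*, **357** (2009), 356–363.
12. C. Klin-eam, S. Suantai and W. Takahashi, Generalized projection algorithms for maximal monotone operators and relatively nonexpansive mappings in Banach spaces, *Taiwanese J. Math.*, **15** (2011), 1227–1246.
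13. F. Kohsaka and W. Takahashi, Existence and approximation of fixed points of firmly nonexpansive-type mappings in Banach spaces, *SIAM J. Optim.*, **19** (2008), 824–835.
14. A. S. Lewis, D. R. Luke and J. Malick, Local linear convergence for alternating and averaged nonconvex projections, *Found. Comput. Math.*, **9** (2009), 485–513.
15. D. R. Luke, N. H. Thao and M. K. Tam, Quantitative convergence analysis of iterated expansive, set-valued mappings, *Math. Oper. Res.*, **43** (2018), 1143–1176.
16. G. Marino and H.-K. Xu, Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces, *J. Math. Anal. Appl.*, **329** (2007), 336–346.
17. C. Martinez-Yanes and H.-K. Xu, Strong convergence of the CQ method for fixed point iteration processes, *Nonlinear Anal.*, **64** (2006), 2400–2411.
18. S. Matsushita and W. Takahashi, A strong convergence theorem for relatively nonexpansive mappings in a Banach space, *J. Approx. Theory*, **134** (2005), 257–266.
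19. K. Nakajo and W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, *J. Math. Anal. Appl.*, **279** (2003), 372–379.
20. C. H. J. Pang, Nonconvex set intersection problems: from projection methods to the Newton method for super-regular sets, arXiv:1506.08246, 2015.
21. T. Pennanen, Local convergence of the proximal point algorithm and multiplier methods without monotonicity, *Math. Oper. Res.*, **27** (2002), 170–191.
22. R. A. Poliquin, R. T. Rockafellar and L. Thibault, Local differentiability of distance functions, *Trans. Amer. Math. Soc.*, **352** (2000), 5231–5249.
23. X. Qin and Y. Su, Strong convergence theorems for relatively nonexpansive mappings in a Banach space, *Nonlinear Anal.*, **67** (2007), 1958–1965.
24. S. Reich and S. Sabach, Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces, *Nonlinear Anal.*, **73** (2010), 122–135.
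25. O. Scherzer, A modified Landweber iteration for solving parameter estimation problems, *Appl. Math. Optim.*, **38** (1998), 45–68.
26. M. V. Solodov and B. F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Program.*, **87** (2000), 189–202.
27. W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **341** (2008), 276–286.
28. Z.-B. Xu and G. F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, *J. Math. Anal. Appl.*, **157** (1991), 189–210.
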